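# A primal formula for the evenly convex hull in general topological vector spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

Vicente-Pérez and Volle expressed the evenly convex hull of a function through its Γ-regularization and the evenly convex hull of its domain. We strengthen their theorem with a formula that holds for every extended real-valued function on every real separated topological vector space and involves only convex combinations, seminorms, countable covers and directional lower limits. The covers can be replaced by single points exactly in the spaces without uncountable equicontinuous biorthogonal systems. In a metrizable space, the seminorms can be dropped as well exactly when the space is, in addition, normable. We also count the values of a function needed to determine its hull at a point. In reflexive Banach spaces $\aleph_1$ values suffice. A bound common to all Banach spaces exists if there is a strongly compact cardinal, and does not exist if there is no weakly inaccessible cardinal.

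**Keywords:** Evenly convex hull, Γ-regularization, directional lower limit, Carathéodory number.

**Mathematics Subject Classification (2020):** 52A07, 26B25, 46B26, 90C25.

## 1 Introduction

Fenchel [7] called a set *evenly convex* when it is an intersection of open halfspaces. Functions with such an epigraph were first studied in [15]. They now have a duality theory [5, 6] and a set-valued extension [4]. Their structure is described by a theorem of Vicente-Pérez and Volle [17, Thms. 4.1 and 4.2]: in any topological vector space, the evenly convex hull of a function $h$ is

$$\operatorname{eco}h=h^\Gamma+i_{\Delta h},\qquad \Delta h:=\operatorname{eco}(\operatorname{dom}h).\tag{1}$$

Both terms on the right of (1) are defined through linear functionals, and the second is again an evenly convex hull. So (1) does not identify the semicontinuity property that corresponds to even convexity, as the Fenchel–Moreau theorem does for suprema of affine functions. The closest result of that kind known to us is due to Daniilidis and Martínez-Legaz [3]. They characterized evenly convex sets by tangent cones in separable Banach spaces, and applied this to evenly quasiconvex functions.

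We prove that both sides of (1) equal an expression in which no functional appears, with no assumption on the function or on the space (Theorem 3.3). In separable normed spaces it takes the form

$$(\operatorname{eco}h)(x)=\inf_{a\in\operatorname{dom}h}\ \liminf_{t\downarrow0,\ z\to a}\ (\operatorname{co}h)\big(x+t(x-z)\big).\tag{2}$$

Thus $x$ is approached only from the side opposite to a point of the domain. We then determine exactly when the general expression can be simplified in this way.

Section 2 deals with sets, and Section 3 contains the general formula. Section 4 characterizes the spaces in which it reduces to single directions. There the hull of a convex function that is bounded above on a nonempty open set can be computed on planes. Section 5 finds all the metrizable spaces satisfying (2). It also shows that, among metrizable spaces, the local convexity assumed in [17, Cors. 4.4 and 4.5] is necessary. Section 6 gives Carathéodory-type theorems for metrizable spaces, and Section 7 an application to duality.

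## 2 Evenly convex hulls of sets via seminorms

Throughout, $X$ is a real separated topological vector space, $X^*$ is its dual, and $\mathcal P$ is the set of continuous seminorms on $X$. "Positive" means strictly positive. We write $[p<\varepsilon]$ for $\{x:p(x)<\varepsilon\}$, and similarly for other level sets. The convex hull of $A\subset X$ is $\operatorname{co}A$, and $\operatorname{cone}A$ is the set of finite nonnegative combinations of points of $A$. The evenly convex hull $\operatorname{eco}A$ is the intersection of the sets $[x^*<t]$, $(x^*,t)\in X^*\times\mathbb R$, that contain $A$. Hence

$$x\notin\operatorname{eco}A\iff\text{some }x^*\in X^*\text{ is positive on }A-x.$$

For $h:X\to\overline{\mathbb R}$ we set $\operatorname{dom}h:=[h<+\infty]$. We call $h$ convex, or evenly convex, if its epigraph $\operatorname{epi}h$ is so. The greatest minorants of $h$ with these properties are $\operatorname{co}h$ and $\operatorname{eco}h$, and $h^\Gamma$ is the supremum of the continuous affine minorants of $h$. One has $\operatorname{dom}(\operatorname{co}h)=\operatorname{co}(\operatorname{dom}h)$. The indicator $i_A$ is $0$ on $A$ and $+\infty$ elsewhere. Since sublevel sets of evenly convex functions are evenly convex, $\operatorname{eco}i_A=i_{\operatorname{eco}A}$. We use the conventions $\inf\emptyset=+\infty$ and $(-\infty)+(+\infty)=+\infty$.

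Let $\mathcal C(A)$ be the set of all countable families of nonempty sets whose union is $A$. For $p\in\mathcal P$ and $\emptyset\ne B\subset A$, put

$$\delta_p(x;B,A):=\inf\{p(b-x+k):\ b\in\operatorname{co}B,\ k\in\operatorname{cone}(A-x)\}.$$

**Lemma 2.1.** *One has $\delta_p(x;B,A)>0$ if and only if there is $x^*\in X^*$ such that $|x^*|\le p$, $x^*\ge0$ on $A-x$, and $\inf_{B-x}x^*>0$.*

*Proof.* Such a functional gives $p(b-x+k)\ge x^*(b-x+k)\ge\inf_{B-x}x^*$. Conversely, let $\delta:=\delta_p(x;B,A)>0$. The convex set $M:=\operatorname{co}B-x+\operatorname{cone}(A-x)$ misses the open convex set $[p<\delta]$. By separation and scaling, some $x^*\in X^*$ satisfies $x^*<\delta$ on $[p<\delta]$ and $x^*\ge\delta$ on $M$. The first inequality gives $|x^*|\le p$. The second gives $x^*\ge\delta$ on $B-x$, and shows that $x^*$ is bounded below, hence nonnegative, on the cone. □

The next criterion is modelled on Kelley's use of countable decompositions to produce strictly positive measures [11].

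**Proposition 2.2.** *One has $x\notin\operatorname{eco}A$ if and only if there are $p\in\mathcal P$ and $\mathcal B\in\mathcal C(A)$ with $\delta_p(x;B,A)>0$ for all $B\in\mathcal B$.*

*Proof.* If $x^*$ is positive on $A-x$, take $p=|x^*|$ and the nonempty sets among $\{a\in A:x^*(a-x)\ge1/n\}$, $n\ge1$. Conversely, enumerate $\mathcal B$ and let $x_n^*$ be given by Lemma 2.1 for its $n$th member. Then $\sum_n2^{-n}x_n^*$ is dominated by $p$ and positive on $A-x$. □

**Definition 2.1.** The *tangential hull* of $A$ is

$$\operatorname{tco}A:=\{x\in X:\ \forall p\in\mathcal P\ \ \exists a\in A,\ \ \delta_p(x;\{a\},A)=0\}.$$

By Lemma 2.1, $A\subset\operatorname{tco}A\subset\operatorname{eco}A$. In a normed space, $x\in\operatorname{tco}A$ means that $x-a\in\overline{\operatorname{cone}}(A-x)$ for some $a\in A$. In this notation, the criterion of [3] says that a convex subset $A$ of a separable Banach space is evenly convex if and only if $A=\operatorname{tco}A$.

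A family $(e_i,e_i^*)_{i\in I}$ in $X\times X^*$ is a *biorthogonal system* if $e_i^*(e_i)=1$ and $e_i^*(e_j)=0$ for $i\ne j$. It is *equicontinuous* if one $p\in\mathcal P$ dominates every $|e_i^*|$. We say that $X$ has property (CB) if all its equicontinuous biorthogonal systems are countable. Separable spaces have (CB), because $p(e_i-e_j)\ge1$ for $i\neq j$. For Banach spaces, (CB) is one of the Kunen–Shelah properties of [8]. The first step of the next proof resembles the construction of one-sided biorthogonal systems from support sets in [2].

**Lemma 2.3.** *If $x\in\operatorname{eco}A\setminus\operatorname{tco}A$, then $A-x$ contains the vectors of an uncountable equicontinuous biorthogonal system.*

*Proof.* We may take $x=0$. By Lemma 2.1, there are $p\in\mathcal P$ and functionals $g_a$, $a\in A$, with $|g_a|\le p$, $g_a\ge0$ on $A$ and $g_a(a)>0$. Any countably many of them have a common zero in $A$, since otherwise a weighted sum of them would be positive on $A$. By transfinite recursion we obtain $a_\alpha\in A$ and $g_\alpha:=g_{a_\alpha}$, $\alpha<\omega_1$, such that

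$$g_\beta(a_\alpha)=0\quad\text{for }\beta<\alpha.$$

After passing to an uncountable subfamily, reindexed in increasing order, we have $g_\alpha(a_\alpha)\ge\eta$ for a fixed $\eta>0$.

Fix $\gamma<\omega_1$. The points $(g_\beta(a_\xi))_{\xi<\gamma}$, $\beta<\omega_1$, form a subset of the separable metrizable space $\mathbb R^\gamma$. So there is a countable ordinal $\alpha=\alpha(\gamma)>\gamma$ such that the points with $\beta<\alpha$ are dense in this subset. Choose $\beta_n<\alpha$ with $g_{\beta_n}(a_\xi)\to g_\alpha(a_\xi)$ for all $\xi<\gamma$.

By the Alaoglu–Bourbaki theorem, $(g_{\beta_n})$ has a weak\* cluster point $g$ with $|g|\le p$. It satisfies $g(a_\xi)=g_\alpha(a_\xi)$ for $\xi<\gamma$ and $g(a_\xi)=0$ for $\xi\ge\alpha$. Hence $u_\gamma:=(g_\alpha-g)/g_\alpha(a_\alpha)$ satisfies

$$|u_\gamma|\le2p/\eta,\qquad u_\gamma(a_{\alpha(\gamma)})=1,\qquad u_\gamma(a_\xi)=0\ \text{ if }\xi<\gamma\text{ or }\xi>\alpha(\gamma).$$

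Finally, choose $\gamma_\nu$, $\nu<\omega_1$, with $\gamma_\nu>\alpha(\gamma_\mu)$ for all $\mu<\nu$. The pairs $(a_{\alpha(\gamma_\nu)},u_{\gamma_\nu})$ form the required system. □

For $G\subset X^*$, consider the convex set

$$C_G:=\{z\in X:\ g(z)\ge0\text{ for all }g\in G,\ \ g(z)>0\text{ for some }g\in G\}.$$

It omits the origin, and

$$x\notin C_G,\ a\in C_G\ \Longrightarrow\ \exists g\in G:\quad g\ge0\text{ on }C_G-x,\quad g(a-x)>0.\tag{3}$$

Indeed, any $g\in G$ with $g(x)<0$ will do. If there is none, all members of $G$ vanish at $x$, and we take one with $g(a)>0$.

**Example 2.1.** Suppose that $X$ fails (CB). Let $(e_i,e_i^*)_{i\in I\cup\{0\}}$ be a biorthogonal system dominated by $p$, with $I$ uncountable and $0\notin I$. Put $C:=C_G$, where $G:=\{e_0^*\}\cup\{e_0^*+e_i^*:i\in I\}$. Then $C$ contains the open set $e_0+[p<1/2]$.

By (3) and Lemma 2.1, applied with $2p$, we have $\operatorname{tco}C=C$. Likewise, Proposition 2.2 gives $0\notin\operatorname{eco}S$ for every countable $S\subset C$. Within a finite-dimensional flat $P$, (3) shows that $C\cap P$ is its own tangential hull, so it is evenly convex in $P$ by Lemma 2.3.

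Nevertheless $0\in\operatorname{eco}C\setminus C$. To see this, note that $C$ contains every $e_i$ and every vector $e_0-\sum_{i\in J}e_i$ with $J\subset I$ finite. If $x^*$ were positive on $C$, all finite sums of the uncountably many positive numbers $x^*(e_i)$, $i\in I$, would be less than $x^*(e_0)$. This is impossible.

## 3 Even convexity via directional lower limits

For $h:X\to\overline{\mathbb R}$, $p\in\mathcal P$ and $\emptyset\ne B\subset\operatorname{dom}h$, define

$$h_p(x):=\sup_{\varepsilon>0}\ \inf\{(\operatorname{co}h)(y):\ p(y-x)<\varepsilon\},$$

$$L_ph(x;B):=\sup_{\varepsilon>0}\ \inf\big\{(\operatorname{co}h)(x+t(x-z)):\ 0<t<\varepsilon,\ z\in\operatorname{co}B+[p<\varepsilon]\big\}.$$

Both quantities are nondecreasing in $p$ and do not change when $p$ is multiplied by a positive constant.

**Lemma 3.1.** *Let $\delta:=\delta_p(x;B,\operatorname{dom}h)$.*

(a) *If $\delta>0$, then $L_ph(x;B)=+\infty$.*

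(b) *If $\delta=0$, then $L_ph(x;B)\le h_p(x)$.*

(c) *If $p$ is bounded on $B$, then $L_ph(x;B)\ge h_p(x)$.*

*Proof.* Write $f:=\operatorname{co}h$.

(a) Suppose that $t>0$ and $c:=x+t(x-z)\in\operatorname{dom}f$. For every $b\in\operatorname{co}B$ we have $p(b-z)=p(b-x+t^{-1}(c-x))\ge\delta$. So the infimum corresponding to $\varepsilon=\delta$ is $+\infty$.

(b) Let $r>h_p(x)$ be real and let $\varepsilon>0$. There are $b\in\operatorname{co}B$, $c\in\operatorname{dom}f$ and $\lambda\ge0$ with $p(b-x+\lambda(c-x))<\varepsilon/2$. By continuity we may take $\lambda>0$. Fix a real $r'>f(c)$. Given $0<s<\min\{1,\lambda\varepsilon\}$, choose $y$ with $f(y)<r$ and $\lambda s^{-1}p(y-x)<\varepsilon/2$, and set

$$t:=s/\lambda,\qquad z:=x-\lambda(c-x)-\lambda s^{-1}(1-s)(y-x).$$

Then $0<t<\varepsilon$, $p(b-z)<\varepsilon$ and $x+t(x-z)=sc+(1-s)y$. At this point $f$ is at most $sr'+(1-s)r$. Letting $s\downarrow0$ shows that the infimum corresponding to $\varepsilon$ is at most $r$.

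(c) If $p\le m$ on $B-x$, then every point $y=x+t(x-z)$ admitted for $\varepsilon$ satisfies $p(y-x)\le\varepsilon(m+\varepsilon)$. Let $\varepsilon\downarrow0$. □

The argument with nonvertical halfspaces in the next proof is taken from [17, Thm. 4.1].

**Lemma 3.2.** *If $x\in\Delta h$, then $(\operatorname{eco}h)(x)=h^\Gamma(x)=\sup_{p\in\mathcal P}h_p(x)$.*

*Proof.* A continuous affine minorant $x^*-r$ of $h$ is evenly convex and minorizes $h_{|x^*|}$. Hence $h^\Gamma(x)$ does not exceed the other two numbers.

Suppose that $(x,r)\notin\operatorname{eco}(\operatorname{epi}h)$. There is $(x^*,s)\in X^*\times\mathbb R$ with $x^*(y-x)+s(\rho-r)>0$ for all $(y,\rho)$ in the nonempty set $\operatorname{epi}h$. Letting $\rho\to+\infty$ gives $s\ge0$, and $s=0$ would contradict $x\in\Delta h$. Thus $r-s^{-1}x^*(\cdot-x)\le h$, and so $r\le h^\Gamma(x)$.

This applies to every real $r<(\operatorname{eco}h)(x)$. It also applies to every real $r<h_p(x)$. Indeed, for small $\varepsilon$, the open convex neighborhood $(x+[p<\varepsilon])\times(-\infty,r+\varepsilon)$ of $(x,r)$ misses $\operatorname{epi}(\operatorname{co}h)$ and can be separated from it. The reverse inequalities follow. □

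We can now prove the main result. Put

$$\Theta h:=\operatorname{tco}(\operatorname{dom}h),\qquad h^\flat(x):=\sup_{p\in\mathcal P}\ \inf_{a\in\operatorname{dom}h}L_ph(x;\{a\}).$$

**Theorem 3.3.** *For every $h:X\to\overline{\mathbb R}$ and $x\in X$,*

$$(\operatorname{eco}h)(x)=\sup_{p\in\mathcal P}\ \sup_{\mathcal B\in\mathcal C(\operatorname{dom}h)}\ \inf_{B\in\mathcal B}L_ph(x;B)=h^\Gamma(x)+i_{\Delta h}(x),\tag{4}$$

$$h^\flat(x)=h^\Gamma(x)+i_{\Theta h}(x).\tag{5}$$

*Moreover, $(\operatorname{eco}h)(x)=h^\flat(x)$ unless $\operatorname{dom}h-x$ contains the vectors of an uncountable equicontinuous biorthogonal system.*

*Proof.* Let $x\notin\Delta h$. The function with epigraph $\Delta h\times\mathbb R$ is an evenly convex minorant of $h$, so $(\operatorname{eco}h)(x)=+\infty$. The middle term of (4) is $+\infty$ by Proposition 2.2 and Lemma 3.1(a).

Let $x\in\Delta h$ and fix $p$. By Proposition 2.2, every $\mathcal B\in\mathcal C(\operatorname{dom}h)$ has a member $B$ with $\delta_p(x;B,\operatorname{dom}h)=0$. Lemma 3.1(b) gives $\inf_{B\in\mathcal B}L_ph(x;B)\le h_p(x)$. By Lemma 3.1(c), equality holds for the cover formed by the nonempty sets $\operatorname{dom}h\cap[p\le n]$. Now (4) follows from Lemma 3.2.

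If $x\notin\Theta h$, then $h^\flat(x)=+\infty$ by Lemma 3.1(a). If $x\in\Theta h$, then parts (b) and (c) give $\inf_aL_ph(x;\{a\})=h_p(x)$ for every $p$, and Lemma 3.2 applies because $\Theta h\subset\Delta h$. This proves (5). Finally, (4) and (5) can differ only on $\Delta h\setminus\Theta h$, where Lemma 2.3 applies. □

The equality of the two outer terms of (4) is (1).

## 4 Reduction to single directions and to planes

By a *plane* we mean a flat $P$ of dimension at most two. Hulls of the restriction $h|_P$ are computed within $P$. Statement (iii) below is [17, Thm. 4.1] with the test set $\Delta h$ replaced by its explicit subset $\Theta h$. For sections of evenly convex sets in finite dimensions, see [12].

**Theorem 4.1.** *The following are equivalent:*

(i) *$X$ has (CB).*

(ii) *$\operatorname{eco}h=h^\flat$ for every $h:X\to\overline{\mathbb R}$.*

(iii) *Every $h$ that agrees with $h^\Gamma$ on $\Theta h$ is evenly convex.*

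(iv) *If $h$ is convex and bounded above on a nonempty open set, then, for all $x\in X$,*

$$(\operatorname{eco}h)(x)=\min\{\operatorname{eco}(h|_P)(x):\ P\text{ is a plane through }x\}.$$

(v) *If $h$ is as in (iv) and all its restrictions to planes are evenly convex, then $h$ is evenly convex.*

*In particular, all these statements hold when $X$ is separable.*

*Proof.* (i) ⇒ (ii) is contained in Theorem 3.3.

(ii) ⇒ (iii) Since $\operatorname{dom}h\subset\Theta h$, we have $h=h^\Gamma+i_{\Theta h}=h^\flat=\operatorname{eco}h$.

(i) ⇒ (iv) The restriction of $\operatorname{eco}h$ to a plane $P$ is an evenly convex minorant of $h|_P$. So $(\operatorname{eco}h)(x)\le\operatorname{eco}(h|_P)(x)$ whenever $x\in P$, with equality if $x\notin\Delta h$.

Let $x\in\Delta h$ and $D:=\operatorname{dom}h$. Some convex set $[h\le m]$ has nonempty interior, so it contains $c+[p<1]$ for some $c\in X$ and $p\in\mathcal P$. By Lemma 2.3, there is $a\in D$ with $\delta_p(x;\{a\},D)=0$. Let $P$ be the affine hull of $\{x,a,c\}$, and put $e:=c-x$.

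We claim that $x\in\Delta(h|_P)$. Otherwise some linear functional $\ell$ on $P-x$ is positive on $(D\cap P)-x$, and we may assume $\ell(e)=1$. Let $K:=\operatorname{cone}(D-x)$. As $D$ is convex, $\ell\ge0$ on $K\cap(P-x)$. The function

$$q(v):=\inf\{\lambda>0:\ \lambda e-v\in K\}$$

is sublinear. It satisfies $q\le p$ on $X$, $q=0$ on $-K$, and $\ell\le q$ on $P-x$. By the Hahn–Banach theorem, $\ell$ has a linear extension $x^*\le q$. Then $|x^*|\le p$, $x^*\ge0$ on $K$ and $x^*(a-x)>0$. This contradicts Lemma 2.1 and proves the claim.

Lemma 3.2, applied in $P$, now gives

$$\operatorname{eco}(h|_P)(x)=(h|_P)^\Gamma(x)\le\liminf_{s\downarrow0}h(x+se).$$

Given a real $r>h_p(x)$ and $0<s<1$, choose $y$ with $h(y)<r$ and $p(y-x)<s$. From

$$x+se=(1-s)y+s\big(c-s^{-1}(1-s)(y-x)\big)$$

we get $h(x+se)\le(1-s)r+sm$. Hence $\operatorname{eco}(h|_P)(x)\le h_p(x)\le(\operatorname{eco}h)(x)$.

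(iv) ⇒ (v) is immediate. Finally, if (i) fails, the indicator of the set $C$ in Example 2.1 violates both (iii) and (v). □

**Remark 4.1.** Under the continuum hypothesis, Kunen's space is a nonseparable Banach space with (CB) [13]. Under Martin's Maximum there is no such space [16].

## 5 Even convexity in metrizable spaces

Let $X$ be metrizable, with a decreasing base $(U_n)$ of balanced neighborhoods of $0$. The gauges $p_n$ of the sets $\operatorname{co}U_n$ form an increasing sequence in $\mathcal P$, and each $p\in\mathcal P$ is dominated by some $p_n$. In particular, (CB) now means that $X$ has no uncountable biorthogonal system at all.

We shall use Kalton's theorem [10]: *a complete metrizable topological vector space whose closed linear subspaces are all weakly closed is locally convex.* The next result needs no completeness.

**Proposition 5.1.** *If $X$ is metrizable and all its closed convex subsets are evenly convex, then $X$ is locally convex.*

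*Proof.* We first show that $0\in C:=\overline{\operatorname{co}}\{x_n:n\ge1\}$ for every weakly null sequence $(x_n)$ in $X$. If $C\subset[x^*<t]$, then $t\ge0$, so $x^*(sx_1)<t$ for $0<s\le1$. Thus $sx_1\in\operatorname{eco}C=C$, and we let $s\downarrow0$.

Let $\widehat X$ be the completion of $X$. Its topology is given by an F-norm $|\cdot|$ with $|\lambda v|\le|v|$ for $|\lambda|\le1$. Take $(p_n)$ as above for $\widehat X$. Let $z$ lie in the weak closure of a closed subspace $M$ of $\widehat X$. By the Hahn–Banach theorem there are $w_n\in M$ with $p_n(w_n-z)<1/n$, so $w_n\to z$ weakly.

Given $\varepsilon>0$, pick $x_n\in X$ with $|x_n-(w_n-z)|<2^{-n}\varepsilon$. Every element of $X^*$ extends continuously to $\widehat X$, so $(x_n)$ is weakly null in $X$. Hence some convex combination satisfies $|\sum\lambda_nx_n|<\varepsilon$, and then $|\sum\lambda_nw_n-z|<2\varepsilon$. It follows that $z\in M$. By Kalton's theorem $\widehat X$ is locally convex, and so is $X$. □

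The conclusion of either of [17, Cors. 4.4 and 4.5] makes the indicator of every closed convex set evenly convex. Both therefore fail in every metrizable space that is not locally convex.

**Theorem 5.2.** *For a metrizable space $X$, the following are equivalent:*

(i) *$X$ is normable and has no uncountable biorthogonal system.*

(ii) *Formula (2) holds for all $h:X\to\overline{\mathbb R}$ and $x\in X$.*

(iii) *A convex function $h$ is evenly convex whenever*

$$h(x)\le\liminf_{t\downarrow0,\ z\to a}h\big(x+t(x-z)\big)\qquad\text{for all }x\in X,\ a\in\operatorname{dom}h.\tag{6}$$

*Proof.* (i) ⇒ (ii) The supremum defining $h^\flat$ is attained at a norm of $X$, so Theorem 4.1 applies.

(ii) ⇒ (iii) By (2), condition (6) says that $h\le\operatorname{eco}h$.

(iii) ⇒ (i) Indicators of closed convex sets satisfy (6), so $X$ is locally convex by Proposition 5.1. Each $i_{C_G}$ satisfies (6) too. Indeed, for $x$, $a$ and $g$ as in (3), one has $g(t(x-z))<0$ when $t>0$ and $z$ is near $a$, so $x+t(x-z)\notin C_G$. Thus every $C_G$ is evenly convex, and Example 2.1 shows that $X$ has (CB).

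Suppose that $X$ is not normable. Let $E_m$ be the space of linear functionals dominated by a multiple of $p_m$. These spaces increase to $X^*$, and each has infinite codimension. Otherwise $X^*=E_k$ for some $k$, so the neighborhood $[p_k<1]$ would be weakly bounded, hence bounded, and $X$ would be normable.

We construct integers $m_1<m_2<\cdots$, functionals $g_n$, vectors $a_n$ and finite-dimensional subspaces $Y_n$, starting with $Y_0=\{0\}$. At stage $n$, choose $m_n$ with $g_1,\dots,g_{n-1}\in E_{m_n}$. Choose $g_n\in X^*\setminus E_{m_n}$ vanishing on $Y_{n-1}$, and then $a_n$ with $g_n(a_n)=1$ and $g_j(a_n)=0$ for $j<n$. Put $N_n:=\bigcap_{j\le n}\ker g_j$.

For $k\le n$, the $p_{m_k}$-distance from $a_k$ to $N_n$ is zero. If not, some element of $E_{m_k}$ vanishes on $N_n$ but not at $a_k$. It is a linear combination of $g_1,\dots,g_n$, and its last nonzero coefficient has an index $j\ge k$. Then $g_j\in E_{m_j}$, a contradiction. We can therefore pick $y_{k,n}\in N_n$ with $p_{m_k}(a_k-y_{k,n})<1/n$. Let $Y_n$ be spanned by $Y_{n-1}$, $a_n$ and $y_{1,n},\dots,y_{n,n}$.

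Let $G:=\{g_n:n\ge1\}$ and $N:=\bigcap_nN_n$. By construction, all $a_k$ lie in $C_G$ and all $y_{k,n}$ lie in $N$. Since $C_G$ is evenly convex and omits $0$, some $x^*\in X^*$ is positive on it. As $a_1+N\subset C_G$, this functional vanishes on $N$. It belongs to some $E_{m_k}$, so $x^*(a_k)=\lim_nx^*(y_{k,n})=0$, a contradiction. □

## 6 Carathéodory-type theorems

Where (2) holds in a normed space, countably many values of $h$ determine $(\operatorname{eco}h)(x)$. The covers in (4), by contrast, involve the whole domain. We now examine whether a part of bounded size would do.

**Definition 6.1.** Let $\kappa$ be an uncountable cardinal. The space $X$ has property $(R_\kappa)$ if, for all $h$ and $x$, there is $S\subset X$ with $|S|<\kappa$ and $(\operatorname{eco}h)(x)=\operatorname{eco}(h+i_S)(x)$.

**Lemma 6.1.** *A metrizable space has $(R_\kappa)$ if and only if every set $A$ with $0\in\operatorname{eco}A$ has a subset $S$ with $|S|<\kappa$ and $0\in\operatorname{eco}S$.*

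*Proof.* For necessity, take $h=i_A$. For sufficiency, note that any $S$ works if $x\notin\Delta h$. Otherwise choose $S_0\subset\operatorname{dom}h$ with $|S_0|<\kappa$ and $x\in\operatorname{eco}S_0$. For all $n,k\ge1$ and every rational $r>h_{p_n}(x)$, some convex combination $(y,\rho)$ of finitely many points of $\operatorname{epi}h$ has $p_n(y-x)<1/k$ and $\rho<r$. Form $S$ by adding to $S_0$ the first coordinates of these countably many points. Then $x\in\Delta(h+i_S)$ and $(h+i_S)_{p_n}(x)=h_{p_n}(x)$ for every $n$. Apply Lemma 3.2. □

**Proposition 6.2.** (a) *A metrizable space has $(R_{\aleph_1})$ if and only if it has (CB).*

(b) *Every reflexive Banach space has $(R_{\aleph_2})$.*

*Proof.* (a) Necessity follows from Example 2.1. Assume (CB) and let $0\in\operatorname{eco}A$. By Lemma 2.3, there are $a_n\in A$ with $\delta_{p_n}(0;\{a_n\},A)=0$. These equalities persist when $A$ is replaced by a suitable countable subset $S$ containing every $a_n$. Then $0\in\operatorname{tco}S\subset\operatorname{eco}S$.

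(b) Let $0\in\operatorname{eco}A$. A separable closed subspace $Z$ of $X^*$ is the dual of $X/Z_\perp$, which is therefore separable. Applying (a) to the image of $A$ in this quotient, we find a countable set $S(Z)\subset A$ on which no element of $Z$ is positive.

By recursion, choose increasing separable closed subspaces $Z_\alpha\subset X^*$, $\alpha<\omega_1$, such that $Z_{\alpha+1}$ is $1$-norming for the span of $\bigcup_{\beta\le\alpha}S(Z_\beta)$. Put $Z:=\bigcup_\alpha Z_\alpha$, $S:=\bigcup_\alpha S(Z_\alpha)$ and $Y:=\overline{\operatorname{span}}\,S$. The subspace $Z$ is closed, because each of its sequences lies in one $Z_\alpha$.

The restrictions to $Y$ of the elements of the unit ball of $Z$ form a weak\* compact, convex, symmetric and $1$-norming subset of the unit ball of $Y^*$. By the bipolar theorem they fill that ball. So every $x^*\in X^*$ agrees on $S$ with an element of some $Z_\alpha$, and cannot be positive on $S(Z_\alpha)$. Hence $0\in\operatorname{eco}S$, and $|S|\le\aleph_1$. □

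For arbitrary Banach spaces the question is set-theoretic. Filters are assumed proper, and a filter is *$\kappa$-complete* if it is closed under intersections of fewer than $\kappa$ members. Gluing local solutions along a filter of small subsets, as we do below, is a standard device in the theory of strongly compact cardinals [1, 9].

**Theorem 6.3.** *For an uncountable regular cardinal $\kappa$, the following are equivalent:*

(i) *Every metrizable topological vector space has $(R_\kappa)$.*

(ii) *Every space $\ell^\infty(I)$ has $(R_\kappa)$.*

(iii) *For every $\kappa$-complete filter $\mathcal F$ on a set $I$, there is a finitely additive probability $\nu$ on all subsets of $I$ such that $\nu=1$ on $\mathcal F$ and $I$ is not a countable union of $\nu$-null sets.*

*Proof.* (i) ⇒ (ii) is trivial.

(ii) ⇒ (iii) Let $A:=\{u\in\ell^\infty(I):[u>0]\in\mathcal F\}$. If $S\subset A$ and $|S|<\kappa$, the sets $[u>0]$, $u\in S$, have a common point, and evaluation there is positive on $S$. By Lemma 6.1, some continuous functional $\varphi$ is positive on $A$. Normalize it so that $\varphi(\mathbf 1_I)=1$.

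If $u\ge0$ on a member of $\mathcal F$, then $u+\varepsilon\mathbf 1_I\in A$ for all $\varepsilon>0$, so $\varphi(u)\ge0$. Hence $\nu(E):=\varphi(\mathbf 1_E)$ is a finitely additive probability, and taking $u=\pm\mathbf 1_{I\setminus E}$ gives $\nu(E)=1$ for $E\in\mathcal F$. If null sets $E_n$ covered $I$, the norm-convergent sum $\sum_n2^{-n}\mathbf 1_{E_n}$ would be an element of $A$ at which $\varphi$ vanishes.

(iii) ⇒ (i) Let $A\subset X$ and $I:=\{S\subset A:|S|<\kappa\}$. Suppose that for each $S\in I$ some $x_S^*\in X^*$ is positive on $S$. By Lemma 6.1, it suffices to find a continuous functional that is positive on $A$.

Since $\kappa$ is regular, the sets $\{S\in I:S\supset S_0\}$, $S_0\in I$, generate a $\kappa$-complete filter. Take $\nu$ as in (iii). The sets $I_n:=\{S\in I:|x_S^*|\le p_n\}$ cover $I$, so one of them is not a countable union of null sets. For this $n$, define

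$$x^*(v):=\int_{I_n}x_S^*(v)\,d\nu(S),\qquad v\in X.$$

The integrand is bounded, $x^*$ is linear, and $|x^*|\le p_n$. For $a\in A$, we have $x_S^*(a)>0$ outside the null set $\{S:a\notin S\}$. Hence $\{S\in I_n:x_S^*(a)>1/k\}$ is not null for some $k$, and $x^*(a)>0$. □

**Corollary 6.4.** *Let $\kappa$ be an uncountable regular cardinal. If $\kappa$ is strongly compact, every metrizable space has $(R_\kappa)$. If no cardinal $\le\kappa$ is weakly inaccessible, then $\ell^\infty(\kappa)$ fails $(R_\kappa)$.*

*Proof.* Strong compactness means that every $\kappa$-complete filter extends to a $\kappa$-complete ultrafilter. The associated two-valued measure satisfies (iii).

Suppose now that $\ell^\infty(\kappa)$ has $(R_\kappa)$. Apply the proof of (ii) ⇒ (iii) to the filter of subsets of $\kappa$ whose complement has size less than $\kappa$. The $\nu$-null sets generate a proper $\sigma$-ideal containing the singletons, and every disjoint family of sets outside this ideal is countable. By Ulam's theorem [9, Ch. 10], such an ideal on $\kappa$ exists only if some cardinal $\le\kappa$ is weakly inaccessible. □

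If ZFC is consistent, it remains so with the assumption that there is no weakly inaccessible cardinal. So ZFC cannot prove that any fixed cardinal number of values of $h$ determines $(\operatorname{eco}h)(x)$ in all Banach spaces.

## 7 Application to perturbational duality

Let $U$ be a set and $F:U\times X\to\overline{\mathbb R}$. Consider the problems

$$(P_x)\quad\inf_{u\in U}F(u,x),\qquad\qquad(D_x)\quad\sup_{x^*\in X^*}\ \inf_{u\in U,\,y\in X}\{F(u,y)-x^*(y-x)\}.$$

The value function $h(x):=\inf(P_x)$ satisfies $\sup(D_x)=h^\Gamma(x)$ [14, 17]. Call a parameter $y$ *feasible* if $h(y)<+\infty$. The following alternative refines the classical description of the dual value as a limit of primal values by specifying the direction of approach.

**Theorem 7.1.** *Let $X$ be a normed space with (CB), and suppose that $h$ is convex. For each $x\in X$, exactly one of the following holds:*

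(a) *Some $x^*\in X^*$ satisfies $x^*(y-x)>0$ for every feasible $y$.*

(b) *There are a feasible $a$ and sequences $t_n\downarrow0$, $z_n\to a$ such that the parameters $x_n:=x+t_n(x-z_n)$ are feasible and $\inf(P_{x_n})\to\sup(D_x)$.*

*Proof.* If both held, then $0<x^*(x_n-x)=-t_nx^*(z_n-x)<0$ for large $n$.

Suppose that (a) fails, and let $p$ be the norm. Then $x\in\Delta h=\Theta h$, so $\delta_p(x;\{a\},\operatorname{dom}h)=0$ for some feasible $a$. Lemmas 3.1 and 3.2 give $L_ph(x;\{a\})=h^\Gamma(x)$. If this value is less than $+\infty$, a tail of any sequence realizing the lower limit yields (b). If it is $+\infty$, apply the same lemmas to $i_{\operatorname{dom}h}$, whose evenly convex hull vanishes at $x$. This gives feasible parameters $x_n$ of the required form, and $h(x_n)\to+\infty$ because $L_ph(x;\{a\})=+\infty$. □
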